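# LOWER BOUNDS FOR DESCENT ALONG STRICT LOWER SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid method of Xu, Rubinov and Glover alternates a local solver with an exact line search along a negative strict lower subgradient. We count the outer iterations it needs to halve the circumradius of the current sublevel set, for locally Lipschitz, essentially quasiconvex functions on $\mathbb R^n$ whose sublevel sets are bounded and satisfy an interior ball condition with condition number $\kappa$. If the local solver may return any stationary point of no greater value, the worst case lies between $\frac15(\kappa/4)^{n/2}$ and $6(8\kappa)^{n/2}$ for $n\ge2$ and $\kappa\ge10$. It is bounded independently of $n$ for $\kappa<2$ and exponential in $n$ for $\kappa>2$. We also construct runs that start at a stationary point and in which the local solver never moves. Their length is exponential in $n$ for every $\kappa>1+\sqrt3$, and of order at least $\kappa^{n/2-6}$ for fixed $n\ge16$. These last two bounds also hold for Cauchy's steepest descent method on smooth pseudoconvex functions.

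## 1. Introduction

This paper concerns the efficiency of descent methods based on the strict lower subdifferential of Plastria [8]. A quasiconvex function can have Clarke stationary points that are not minimizers. Xu, Rubinov and Glover [11] showed that bounded strict lower subgradients provide a descent direction at such points. Their Algorithm 5.2 runs a local solver until it reaches a stationary point, leaves that point by an exact line search, and repeats. Their Theorem 5.4 asserts convergence when the stationary points have no accumulation point, but gives no bound on the number of escapes. We ask how good such a bound can be.

Some regularity is needed, since exact line searches can jam at a corner of a sublevel set (Wolfe [10]). We assume that each boundary point of a nonminimal sublevel set lies in a ball which is contained in that set and whose radius is $1/\kappa$ times its circumradius. Every $\mu$-strongly convex function with $L$-Lipschitz gradient has this property with $\kappa=L/\mu$.

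Several related results are known. For smooth strongly convex functions, steepest descent with exact line search has a linear rate independent of the dimension; see de Klerk, Glineur and Taylor [3]. For quasiconvex functions, normalized steps of prescribed length also have rates independent of the dimension [5, 7], and Kiwiel and Murty [6] analysed Armijo steps. On the negative side, Cartis, Gould and Toint [2] showed that exact line searches can be slow to find a small gradient of a nonconvex function. Closest to our work are the examples of Bolte and Pauwels [1]. They interpolate nested polygons with prescribed normals by smooth convex functions, and obtain exact line search iterates that do not converge. Their examples are planar. We know of no earlier lower bound for this method that grows exponentially with the dimension while the condition number of the sublevel sets stays fixed.

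We first show that the interior ball condition can replace the isolation hypothesis of [11], and that the circumradius halves within $6(8\kappa)^{n/2}$ escapes. If the local solver is an arbitrary monotone procedure, the exponent $n/2$ is exact, and $\kappa=2$ separates dimension-free from exponential behaviour. Our main results remove the dependence on the solver. We construct smooth strictly quasiconvex functions on which each line search leads from one isolated stationary point exactly to the next. This can happen $e^{cn}$ times in succession for any fixed $\kappa>1+\sqrt3$ and large $n$, and $(\kappa/(Cn^4))^{n/2-6}$ times for $n\ge16$ and $\kappa\ge Cn^4$. On each of these functions, 36 steps of a suitable constant length find a lower value than the whole run does.

Section 2 defines the function class and the iteration counts. Upper bounds are proved in Section 3 and an interpolation theorem in Section 4. Section 5 treats an arbitrary local solver, and Section 6 contains the bounds that do not depend on the solver.

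## 2. Round functions and the hybrid method

Throughout, $n\ge2$, $[x,y]$ is the inner product, and $B(c,r)$ is the closed Euclidean ball. For $f:\mathbb R^n\to\mathbb R$ let $D_f^*$ be the set of global minimizers, and let
$$S_f(y)=\{x:f(x)\le f(y)\},\qquad T_f(y)=\{x:f(x)<f(y)\}.$$
The strict lower subdifferential is
$$\partial_s^-f(y)=\{v:(\forall x\in S_f(y))\ [v,x-y]\le f(x)-f(y)\}.$$
Let $R_f(y)$ be the radius of the smallest ball containing $S_f(y)$. A quasiconvex function is *essentially quasiconvex* if its local minimizers are global. It is *strictly quasiconvex* if its values inside any nondegenerate segment are smaller than the larger endpoint value.

For $\kappa\ge1$, we call $f$ *$\kappa$-round* if it is locally Lipschitz and essentially quasiconvex, its sublevel sets are bounded, and each $y\notin D_f^*$ belongs to a ball of radius $R_f(y)/\kappa$ contained in $S_f(y)$. This class grows with $\kappa$.

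**PROPOSITION 2.1.** *Let $f$ be $\kappa$-round and $y\notin D_f^*$.*

(a) *The set $S_f(y)$ has exactly one outer unit normal $u(y)$ at $y$, and $B(y-ru(y),r)\subseteq S_f(y)$ for $0<r\le R_f(y)/\kappa$.*

(b) *The set $\partial_s^-f(y)$ is nonempty and consists of positive multiples of $u(y)$. If $f$ is $M$-Lipschitz, it contains $Mu(y)$.*

(c) *If $z$ minimizes $f$ on the ray $\{y-tu(y):t>0\}$, then $f(z)<f(y)$, and either $z\in D_f^*$ or $[u(z),u(y)]=0$.*

PROOF. No point of $S_f(y)\setminus T_f(y)$ is a local minimizer. Hence $S_f(y)$ is the closure of the open convex set $T_f(y)$, and $\operatorname{int}S_f(y)=T_f(y)$. Thus $y$ is a boundary point, and every supporting hyperplane at $y$ is tangent to the interior ball. This proves (a).

A strict lower subgradient at $y$ is a nonzero normal to $S_f(y)$. For existence we use the projection argument of [8, 11]. If $\bar x$ is the projection of $x\in S_f(y)$ on the supporting hyperplane, then
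$$f(x)-f(y)\ge f(x)-f(\bar x)\ge-M\|x-\bar x\|=[Mu(y),x-y],$$
where $M$ is a Lipschitz constant on a sufficiently large ball. This proves (b).

The ray enters $T_f(y)$ and the opposite ray does not. So $f(z)<f(y)$ and $z$ minimizes $f$ on the whole line. If $z\notin D_f^*$, the line misses $\operatorname{int}S_f(z)$ and is therefore tangent to the interior ball at $z$. ∎

By (b), the search direction in [11, Algorithm 5.2] is a positive multiple of $-u(y)$, however it is computed. An outer iteration therefore has the following form.

**ALGORITHM 2.1.** Let $y_k\notin D_f^*$ be a Clarke stationary point.

Step 1. *Let $z_k$ minimize $f$ on $\{y_k-tu(y_k):t>0\}$.*

Step 2. *If $z_k$ is Clarke stationary, set $y_{k+1}=z_k$. Otherwise let a local solver return a Clarke stationary point $y_{k+1}$ with $f(y_{k+1})\le f(z_k)$.*

A *run* of length $N$ is a sequence $y_1,\dots,y_N\notin D_f^*$ obtained in this way. It *stalls* if $R_f(y_N)>R_f(y_1)/2$. It is *forced* if $z_k$ is unique and stationary for each $k<N$. A forced run is determined by $y_1$, whatever the solver.

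We count from a stationary point, which may be the initial point or the first output of the solver. From a nonstationary point an unspecified solver could return a minimizer at once.

Let $\mathcal N(n,\kappa)$ be the supremum of the lengths of stalling runs, over all $\kappa$-round functions on $\mathbb R^n$ and all choices in Algorithm 2.1. Let $\mathcal N_0(n,\kappa)\le\mathcal N(n,\kappa)$ be the corresponding supremum for forced runs.

All our lower bounds come from *smooth examples*. By this we mean a stalling run for a $C^\infty$, 1-Lipschitz, strictly quasiconvex function with finitely many stationary points, such that
$$\min f=f(0)=0,\qquad f(y_N)>\|y_1\|/6. \tag{1}$$
By Proposition 2.1(b), such a function meets all the hypotheses placed on $f$ in [11, Theorem 5.4].

## 3. Upper bounds

**THEOREM 3.1.** (a) *For all $n\ge2$ and $\kappa\ge1$, $\mathcal N(n,\kappa)\le6(8\kappa)^{n/2}$.*

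(b) *If $\kappa<2$, then $\sup_n\mathcal N(n,\kappa)<\infty$.*

PROOF. Consider a run and put $R=R_f(y_1)$. Fix $0<r\le R_f(y_N)/\kappa$, and set $u_k=u(y_k)$ and $c_k=y_k-ru_k$. Put $u_k'=u(z_k)$ for $k<N$, and let $u'_N$ be any unit vector orthogonal to $u_N$. For $j>k$ we have $B(c_j,r)\subseteq S_f(z_k)\subseteq S_f(y_k)$. Also $z_k-c_k$ is parallel to $u_k$, which is orthogonal to $u_k'$. The supporting hyperplanes at $y_k$ and $z_k$ therefore give
$$[u_k,c_k-c_j]\ge0,\qquad [u_k',c_k-c_j]\ge r\qquad(j>k). \tag{2}$$

(a) For a stalling run take $r=R/(2\kappa)$. We pack disjoint sets at distance about $R$ from the centres, an idea familiar from the approximation of convex bodies [4]. Let $W_k$ consist of the points
$$c_k+\rho\cos\psi\,u_k+\rho\sin\psi\,u_k'+\zeta,$$
where $\zeta\perp u_k,u_k'$, $\ \pi/6\le\psi\le\pi/2$, $\ \rho>\sqrt{R^2-rR}$, and $\rho^2+\|\zeta\|^2\le R^2$. Then $W_k\subseteq B(c_k,R)$. For $x\in W_k$ and $j>k$, (2) and $\rho>R-r$ imply
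$$\|x-c_j\|^2\ge\rho^2\cos^2\psi+(\rho\sin\psi+r)^2\ge\rho^2+\rho r+r^2>R^2 .$$
So the sets $W_k$ are disjoint.

For fixed $\zeta$ with $\|\zeta\|^2<rR$, the section of $W_k$ has area $\frac\pi6(rR-\|\zeta\|^2)$. Thus $W_k$ has one sixth of the volume of a ball of radius $\sqrt{rR}$. All the $W_k$ lie in one ball of radius $2R$, so $N\le6(4R/r)^{n/2}=6(8\kappa)^{n/2}$.

(b) Fix $\theta\in(\kappa/2,1)$. A stalling run splits into a number of runs, bounded in terms of $\theta$, on each of which $R_f$ stays at least $\theta$ times its first value. We may therefore assume $R_f(y_N)\ge\theta R$ and take $r=\theta R/\kappa>R/2$. With the circumcentre of $S_f(y_1)$ as origin, $\|c_k\|\le\rho:=R-r<r$.

Let $m_k$ be the point of least norm in $\operatorname{co}\{c_k,\dots,c_N\}$. Every $x$ in this hull satisfies $\|x\|^2\ge\|m_k\|^2+\|x-m_k\|^2$. Taking $x=c_k$ gives $\|c_k-m_k\|\le\rho$, whereas $\|c_k-m_{k+1}\|\ge r$ by (2). Taking $x=m_{k+1}$ now gives
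$$\|m_{k+1}\|^2\ge\|m_k\|^2+(r-\rho)^2.$$
Hence $N\le1+\rho^2/(r-\rho)^2$, which depends only on $\kappa$ and $\theta$. ∎

**COROLLARY 3.1.** *Let $f$ be $\kappa$-round and suppose that each call of the local solver returns. Then Algorithm 2.1 either reaches a global minimizer or converges to one R-linearly. The stationary points need not be isolated.*

PROOF. On an infinite run, $R_f(y_k)$ halves at least once in every $\lceil6(8\kappa)^{n/2}\rceil$ iterations, and $\|y_k-x^*\|\le2R_f(y_k)$ for $x^*\in D_f^*$. ∎

For comparison, recall the standard analysis [5, 7] of the constant step $x_{k+1}=x_k-ru(x_k)$. Take $r=R_f(x_1)/(2\kappa)$, and suppose that $x_1,\dots,x_N\notin D_f^*$ all satisfy $R_f(x_k)>R_f(x_1)/2$. The smallest of their sublevel sets contains a ball $B(c,r)$. Then $[u(x_k),x_k-c]\ge r$, so $\|x_{k+1}-c\|^2\le\|x_k-c\|^2-r^2$, and $N\le16\kappa^2$ in every dimension.

Similarly, in a smooth example $[u(x),x]\ge f(x)$, so $\|x_{k+1}\|^2\le\|x_k\|^2-2rf(x_k)+r^2$. With $x_1=y_1$ and $r=\|y_1\|/6$, one of the first 36 iterates has value at most $\|y_1\|/6$. By (1), this is below every value on the run.

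## 4. Interpolation with prescribed stationary points

Building a function from nested convex sets with prescribed normals is the approach of [1]. Here we work in any dimension, and we must also control the curvature and place isolated stationary points.

**THEOREM 4.1.** *Let $0<r\le\sigma$. Let $x_1,\dots,x_N\in\mathbb R^n$, let $u_1,\dots,u_N$ be unit vectors, and put $c_k=x_k-ru_k$. Suppose that*
$$[u_k,c_k-c_j]>0\ \ (k<j),\qquad [u_k,x_k]>\sigma,\qquad \|c_k\|+r<R. \tag{3}$$
*For each $J\subseteq\{1,\dots,N\}$ there is a $C^\infty$, 1-Lipschitz, strictly quasiconvex, $(R/r)$-round function $f$ with $\min f=f(0)=0$ such that*

(a) *$f(x_1)>\dots>f(x_N)>\sigma/2$ and $u(x_k)=u_k$;*

(b) *$B(0,\sigma)\subseteq S_f(x_N)\subseteq S_f(x_1)\subseteq B(0,R)$;*

(c) *the stationary points of $f$ are $0$ and the points $x_k$, $k\in J$.*

We use two classical facts.

- If $h$ is a support function and $\psi$ is a smooth radial probability density supported in $\{\epsilon/2\le\|z\|\le\epsilon\}$, then $u\mapsto\int h(u+\|u\|z)\psi(z)\,dz$ is a support function that is $C^\infty$ away from $0$ [9, Theorem 3.4.1].
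- If a convex body has smooth boundary with principal curvatures in $(0,1/\varrho]$, then each boundary point belongs to a ball of radius $\varrho$ contained in the body (Blaschke's rolling theorem [9, Section 3.2]).

**LEMMA 4.1.** *Assume (3) and put $\varrho(t)=t-\sigma+r$. There are numbers $t_1>\dots>t_N>t_{N+1}=\sigma$ and $0<\rho<R-\varrho(t_1)$, and a 1-Lipschitz function $g$, with the following properties.*

(i) *On $B(0,\sigma)$, $g(x)=\|x\|$. Away from $0$, $g$ is $C^\infty$ and $[\nabla g(x),x]>0$.*

(ii) *For $t\ge\sigma$, the set $K_t=\{g\le t\}$ is a convex body in $B(0,\rho+\varrho(t))$ with principal curvatures in $(0,1/\varrho(t)]$.*

(iii) *$g(x_k)=t_k$, and $\nabla g(x_k)$ is a positive multiple of $u_k$.*

PROOF. Choose the $t_k$ so close to $\sigma$ that the points $\hat c_k=x_k-\varrho(t_k)u_k$ satisfy
$$[u_k,\hat c_k-\hat c_j]>0\ \ (k<j),\qquad[u_k,\hat c_k]>\sigma-r,\qquad\|\hat c_k\|+\varrho(t_1)<R.$$
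The support function of $\operatorname{co}(\{\hat c_k,\dots,\hat c_N\}\cup B(0,\sigma-r))$ equals $[\,\cdot\,,\hat c_k]$ near $u_k$. Let $h_k$ be its regularization as above, with the same density for all $k$, and put $h_{N+1}=(\sigma-r)\|\cdot\|$. Regularization preserves order and, by Jensen's inequality, does not decrease a support function. For small $\epsilon$ we therefore have
$$\rho\|\cdot\|\ge h_1\ge\dots\ge h_{N+1},\qquad\nabla h_k(u_k)=\hat c_k,$$
with some $\rho<R-\varrho(t_1)$.

Let $\chi_k$ be smooth and nondecreasing, equal to $0$ for $t\le t_{k+1}$ and to $1$ for $t\ge t_k$. For $t>0$ define
$$H(t,u)=h_{N+1}(u)+\sum_{k=1}^N\chi_k(t)\bigl(h_k(u)-h_{k+1}(u)\bigr)+\varrho(t)\|u\|.$$
For $t\le\sigma$ this is $t\|u\|$. For $t\ge\sigma$ it is $\varrho(t)\|u\|$ plus a convex combination of the $h_k$. In both cases it is the support function of a convex body $K_t$. For unit $u$, the principal radii of curvature are the eigenvalues of $\nabla_u^2H$ on $u^\perp$. Hence these bodies have the properties in (ii).

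On the unit sphere $\partial_tH\ge1$, so every $x\ne0$ lies on the boundary of exactly one $K_t$. Put $g(x)=t$ and $g(0)=0$. The map $(t,u)\mapsto\nabla_uH(t,u)$ is a smooth bijection from $(0,\infty)\times S^{n-1}$ onto $\mathbb R^n\setminus\{0\}$. Its $u$-derivative maps $u^\perp$ onto itself, and its $t$-derivative has component $\partial_tH$ along $u$. So it is a diffeomorphism, and $\nabla g=u/\partial_tH$. This gives (i) and the Lipschitz bound. Finally $\nabla_uH(t_k,u_k)=\hat c_k+\varrho(t_k)u_k=x_k$, which gives (iii). ∎

PROOF OF THE THEOREM. Take a small $\tau>0$ such that the intervals $|t-t_k|\le4\tau$, $1\le k\le N+1$, are disjoint. Choose a smooth increasing bijection $\varphi$ of $[0,\infty)$ such that

- $\varphi(t)=t^2$ near $0$, $\varphi(\sigma)\ge\sigma/2$, and $\varphi'\le3/4$;
- $\varphi(t)=\varphi(t_k)+(t-t_k)^3$ for $|t-t_k|\le4\tau$ and $k\in J$;
- $\varphi'$ vanishes only at $0$ and at the $t_k$, $k\in J$.

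Let $\chi$ be smooth, equal to $1$ on $[-2\tau,2\tau]$ and supported in $[-3\tau,3\tau]$. With $g_k=g-t_k$ and $q_k(x)=\|x-x_k\|^2$, set
$$f=\varphi\circ g+\varepsilon^2\sum_{k\in J}\chi(g_k)\,g_k\,q_k^2 .$$
We show that every small $\varepsilon>0$ works.

Where $|g_k|<2\tau$ with $k\in J$, the inequality $2\varepsilon|g_k|q_k\le g_k^2+\varepsilon^2q_k^2$ gives
$$\nabla f=(3g_k^2+\varepsilon^2q_k^2)\nabla g+2\varepsilon^2g_kq_k\nabla q_k=(3g_k^2+\varepsilon^2q_k^2)\bigl(\nabla g+O(\varepsilon)\bigr).$$
On the rest of the support of the perturbation, $\varphi'(g)\ge12\tau^2$. Hence $\|\nabla f\|\le1$, and $[\nabla f(x),x]>0$ except at the points listed in (c), where $\nabla f=0$. In particular $f$ increases strictly along rays from $0$. Since $f=\varphi(t_k)$ on $\operatorname{bd}K_{t_k}$, we get $S_f(x_k)=K_{t_k}$. This proves (a), (b) and (c).

It remains to examine the shape of $L_t=\{f\le\varphi(t)\}$. It equals $K_t$ unless $\sigma\le t\le t_1+4\tau$. For $t$ in this range we claim that, near $\operatorname{bd}L_t$, the function $f-\varphi(t)$ has the sign of a smooth function whose first and second derivatives differ from those of $g$ by $o(1)$ as $\varepsilon\to0$, uniformly in $t$.

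The difference $\varphi^{-1}\circ f-g$ tends to $0$ uniformly. It tends to $0$ in $C^2$ on the set where $|g_k|\ge\tau/2$ for all $k\in J$. So if $|t-t_k|\ge\tau$ for all $k\in J$, the function $\varphi^{-1}\circ f-t$ proves the claim.

Otherwise $s=t-t_k$ satisfies $|s|<\tau$ for some $k\in J$, and $|g_k|<2\tau$ near $\operatorname{bd}L_t$. Let $Z(s,p)$ be the unique real root of
$$Z^3+p^2Z=s^3.$$
Then $f-\varphi(t)$ has the sign of $g_k-Z(s,\varepsilon q_k)$. If $s=0$, then $Z=0$ and the claim holds. The function $Z$ is homogeneous of degree one and smooth away from $(0,0)$, so $Z_p$ and $pZ_{pp}$ are bounded. For $s\ne0$, the gradient and Hessian of $Z(s,\varepsilon q_k)$ are
$$\varepsilon Z_p\nabla q_k\qquad\text{and}\qquad2\varepsilon Z_pI+\varepsilon^2Z_{pp}\nabla q_k\nabla q_k^{T}.$$
Since $\|\nabla q_k\|^2=4q_k$, both are $O(\varepsilon)$ uniformly in $s$. The claim follows.

Consequently $\operatorname{bd}L_t$ is smooth, with positive principal curvatures not exceeding $1/\varrho(t)+o(1)$, and $L_t\subseteq B(0,\rho+\varrho(t)+o(1))$. The set $L_t$ is closed, connected and locally convex, hence convex, and it is strictly convex by the curvature bound. Thus $f$ is strictly quasiconvex. Finally,
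$$(\rho+\varrho(t))/\varrho(t)\le1+\rho/r<R/r,$$
so the rolling theorem shows that $f$ is $(R/r)$-round for small $\varepsilon$. ∎

**REMARK 4.1.** Suppose that $x_k-x_{k+1}$ is a positive multiple of $u_k$ and that $[u_k,u_{k+1}]=0$. Then the search ray from $x_k$ is tangent at $x_{k+1}$ to the strictly convex set $S_f(x_{k+1})$, so $x_{k+1}$ is the unique minimizer on that ray.

Suppose also that a run $y_1,\dots,y_\ell$ consists of interpolation points, and that
$$\sigma\ge R/3,\qquad\|y_\ell\|+\sigma>R. \tag{4}$$
Then $R_f(y_\ell)\ge(\|y_\ell\|+\sigma)/2>R_f(y_1)/2$ and $f(y_\ell)>R/6\ge\|y_1\|/6$. So the run is a smooth example.

## 5. Sharpness for an arbitrary local solver

We need the following standard fact. For $0<\varepsilon<1$, the space $\mathbb R^q$ contains $\lfloor e^{\varepsilon^2q/4}\rfloor$ unit vectors whose mutual inner products have modulus at most $\varepsilon$. It follows by taking normalized random sign vectors and applying Hoeffding's inequality to each pair. We call such vectors *$\varepsilon$-orthogonal*.

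**THEOREM 5.1.** (a) *If $n\ge2$ and $\kappa\ge10$, then $\mathcal N(n,\kappa)\ge\frac15(\kappa/4)^{n/2}$.*

(b) *For each $\kappa>2$ there is $c>0$ such that $\mathcal N(n,\kappa)\ge e^{cn}$ for all large $n$.*

*Both bounds are witnessed by smooth examples.*

PROOF. Take $r=1$, $R=\kappa$ and $0<\vartheta<\pi/2$. Suppose that points $p_k\in\mathbb R^{n-1}$, with directions $\nu_k=p_k/\|p_k\|$, satisfy
$$\sec\vartheta<\|p_k\|<\kappa-1,\qquad[\nu_k,p_j]<\|p_k\|-\sec\vartheta\quad(j>k). \tag{5}$$
Put $p_k'=p_k-\sec\vartheta\,\nu_k$ and
$$u_k=(\sin\vartheta\,\nu_k,\cos\vartheta),\qquad y_k=(p_k,0)+u_k,$$
$$u_k'=(\cos\vartheta\,\nu_k,-\sin\vartheta),\qquad z_k=(p_k',0)+u_k'.$$
Then $u_k\perp u_k'$ and $y_k-z_k=(1+\tan\vartheta)u_k$. Since $p_j'$ lies between $0$ and $p_j$, (5) gives
$$\max\{[\nu_k,p_j],[\nu_k,p_j']\}<[\nu_k,p_k']<[\nu_k,p_k]\qquad(j>k).$$
So the list $y_1,z_1,y_2,z_2,\dots$, with normals $u_1,u_1',u_2,u_2',\dots$, satisfies the first and third conditions in (3). For the second, note that
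$$[u_k,y_k]=1+\|p_k\|\sin\vartheta,\qquad[u_k',z_k]=\|p_k\|\cos\vartheta.$$
Once $\sigma$ is chosen, we apply Theorem 4.1 with the $y_k$ stationary and the $z_k$ nonstationary. By Remark 4.1, the $y_k$ form a run.

(a) Let $\vartheta=\pi/4$ and $d=2/\sqrt\kappa$, and let $V$ be a maximal $d$-separated subset of $S^{n-2}$. Then $|V|\ge d^{-(n-2)}$. Indeed, for $n\ge3$ the caps of chordal radius $d$ centred in $V$ cover the sphere. By monotonicity of the surface area of convex bodies, each cap has at most the area of a sphere of radius $d$.

List the points $(\kappa-2i)\nu$, with $\nu\in V$ and $1\le i\le\lfloor\kappa/10\rfloor$, in order of decreasing norm. All norms are at least $0.8\kappa$. For $j>k$, the number $\|p_k\|-[\nu_k,p_j]$ is at least $2$ if the norms differ, and at least $0.8\kappa d^2/2=1.6$ otherwise. Thus (5) holds. The choice $\sigma=0.55\kappa$ satisfies (3) and (4). The length of the run is at least $(\kappa/20)(\kappa/4)^{(n-2)/2}$, as required.

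(b) We may assume $\kappa\le1+\sqrt2$. Choose $\vartheta$ and $\lambda$ with $\sec\vartheta<\lambda<\kappa-1$. Put $p_k=\lambda\nu_k$, where the $\nu_k$ are $\varepsilon$-orthogonal and $\lambda\varepsilon<\lambda-\sec\vartheta$. Then (5) holds. The choice $\sigma=1$ satisfies (3), and it satisfies (4) because $\|y_k\|>\sqrt2$. ∎

Theorem 5.1 does not assert that a particular $\epsilon$-subgradient routine makes these choices in Step 2. The examples of the next section leave no choice to be made.

## 6. Forced runs

For any sequence write $\Delta x_k=x_k-x_{k+1}$. By Remark 4.1, we need polygonal paths whose consecutive edges are orthogonal and which satisfy (3) and (4) with $u_k=\Delta x_k/\|\Delta x_k\|$. Theorem 4.1, with all vertices stationary, turns such a path into a forced smooth example.

**THEOREM 6.1.** *For each $\kappa>1+\sqrt3$ there is $c>0$ such that $\mathcal N_0(n,\kappa)\ge e^{cn}$ for all large $n$. The bound is witnessed by smooth examples.*

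PROOF. We may assume $\kappa\le3$. Take $r=\sigma=1$ and $R=\kappa$. Let $a_1,a_2,\dots$ be $\varepsilon$-orthogonal in $\mathbb R^{\lfloor n/2\rfloor}$. Put $b_k=(a_k,0)$ for even $k$ and $b_k=(0,a_k)$ for odd $k$, adding a zero coordinate if $n$ is odd. For $\lambda>\sqrt2$ define
$$x_k=\lambda(b_k+b_{k+1}).$$
The edges $\Delta x_k=\lambda(b_k-b_{k+2})$ alternate between two orthogonal subspaces, so consecutive edges are exactly orthogonal.

If the $b_k$ were orthonormal, we would have
$$u_k=\frac{b_k-b_{k+2}}{\sqrt2},\qquad c_k=\Bigl(\lambda-\frac1{\sqrt2}\Bigr)b_k+\lambda b_{k+1}+\frac{b_{k+2}}{\sqrt2}.$$
Then $[u_k,c_k]=\lambda/\sqrt2-1>0$ and $[u_k,c_j]\le0$ for $j>k$. Moreover $\|c_k\|\to\sqrt3$ as $\lambda\downarrow\sqrt2$. We can therefore fix $\lambda$ so that (3) holds in the orthonormal case.

Each quantity in (3) is a continuous function of the inner products among at most five of the $b_k$. Only finitely many such functions occur, according as $j-k$ is $1$, $2$ or larger. Hence (3) persists for some $\varepsilon>0$ depending only on $\kappa$. Condition (4) holds because $\|x_k\|=\sqrt2\lambda>2$. ∎

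We now show that forced runs attain the exponent of Theorem 3.1 up to an additive constant.

**THEOREM 6.2.** *There is an absolute constant $C$ such that, for $n\ge16$ and $\kappa\ge Cn^4$,*
$$\mathcal N_0(n,\kappa)\ge\Bigl(\frac{\kappa}{Cn^4}\Bigr)^{n/2-6}.$$
*The bound is witnessed by smooth examples.*

The proof needs two lemmas. The first spends thirteen coordinates to make the right angles exact and to reduce (3) to comparisons between indices in the same residue class. The second stores a slowly moving counter in all but one of the remaining coordinates.

**LEMMA 6.1.** *Let $p$ be a positive odd multiple of $3$, $P=2p$ and $0<\delta\le1$. For $k\in\mathbb Z$ let $\xi_k\in\mathbb R^\ell$ and $\alpha_k,\beta_k\in\mathbb R$ satisfy $\|\xi_k\|\le1/10$ and $|\alpha_k|,|\beta_k|\le1/100$. Suppose that*
$$[\Delta\xi_k,\xi_k-\xi_j]+\alpha_k-\alpha_j\ge\delta,\qquad[\Delta\xi_{k+1},\xi_k-\xi_j]+\beta_k-\beta_j\ge\delta \tag{6}$$
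*whenever $0\le k<j\le N$ and $j\equiv k\pmod P$. Then there is a forced smooth example of length $N$ in $\mathbb R^{\ell+13}$ with $\kappa=14\cdot10^4p^2/\delta$.*

PROOF. *Four coordinates separating the residues.* The number $\gamma=-e^{i\pi/p}$ is a primitive $p$th root of unity. Define the $P$-periodic sequence
$$w_k=(\gamma^{\lceil k/2\rceil},\gamma^{\lfloor k/2\rfloor})\in\mathbb C^2=\mathbb R^4.$$
Its two components move alternately, so consecutive edges are orthogonal.

With $\psi=\pi/(2p)$ we have $1-\gamma=2\cos\psi\,e^{i\psi}$. Every $p$th root of unity other than $1$ makes an angle of at least $3\psi$ with $e^{i\psi}$. The component that moves at step $k$ has the same value in $w_j$ as in $w_k$ only if $j\equiv k$ or $k-1\pmod P$. For all other $j$, therefore,
$$[\Delta w_k,w_k-w_j]\ge2\cos\psi(\cos\psi-\cos3\psi)=2\sin^2(\pi/p)\ge8/p^2. \tag{7}$$
Also $[\Delta w_k,w_k]=2\cos^2\psi\ge3/2$.

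*Nine coordinates correcting the angles.* Identify $\mathbb R^9$ with the $3\times3$ matrices, with standard basis $E_{i,j}$ indexed modulo $3$. Put
$$d_k=(-1)^k(E_{k,0}+E_{k,1}+E_{k,2}).$$
Then $d_k\perp d_{k+1}$ and $d_{k+3}=-d_k$. The sequence defined by $o_0=0$ and $\Delta o_k=d_k$ has period $6$, and $\|o_k\|\le3$.

Let $\omega_k=-\beta_{k-1}-\beta_{k+1}-[\Delta\xi_{k-1},\Delta\xi_k]$, so that $|\omega_k|\le0.06$. The right side of the equation
$$t=(\alpha_k-t/2)^2+\beta_k^2+(\omega_k+\alpha_k+t/2)^2$$
is nonnegative at $t=0$ and less than $1$ at $t=1$. Hence there is a solution $t_k$ with $0\le t_k\le1$. Put $a_k=\alpha_k-t_k/2$, $\ \lambda_k=\omega_k+\alpha_k+t_k/2$, and
$$\eta_k=(-1)^k(a_kE_{k,k}-\beta_kE_{k+1,k}-\lambda_kE_{k-1,k}),\qquad\zeta_k=o_k+\eta_k.$$
Then $\|\eta_k\|^2=t_k$. The inner products of $\eta_k$ with $d_{k-2},d_{k-1},d_k,d_{k+1}$ are $-\beta_k,\lambda_k,a_k,\beta_k$ respectively. Since $\eta_k$ is supported in column $k$, we have $\eta_k\perp\eta_j$ unless $j\equiv k\pmod3$. Expanding $\Delta\zeta_k=d_k+\eta_k-\eta_{k+1}$ gives
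$$[\Delta\zeta_{k-1},\Delta\zeta_k]=\lambda_k+\beta_{k+1}+\beta_{k-1}-a_k-t_k=-[\Delta\xi_{k-1},\Delta\xi_k]. \tag{8}$$
If $j\equiv k\pmod6$, then $\zeta_k-\zeta_j=\eta_k-\eta_j$. Since $[\eta_k,\eta_k-\eta_j]\ge(t_k-t_j)/2$, we obtain
$$[\Delta\zeta_k,\zeta_k-\zeta_j]\ge\alpha_k-\alpha_j,\qquad[\Delta\zeta_{k+1},\zeta_k-\zeta_j]=\beta_k-\beta_j. \tag{9}$$

*The path.* Let $\Lambda=100p$ and $x_k=(\Lambda w_k,\zeta_k,\xi_k)$. Note that $\|(\zeta_k,\xi_k)\|\le5$. By (8), consecutive edges are orthogonal. We claim that
$$[\Delta x_k,x_k-x_j]\ge\delta\qquad(1\le k<j\le N).$$
If $j\equiv k\pmod P$, this follows from the first parts of (6) and (9). If $j\equiv k-1\pmod P$, orthogonality shows that the left side equals $[\Delta x_k,x_{k-1}-x_j]$, and the second parts apply to the pair $(k-1,j)$. Otherwise (7) shows that the left side is at least $8\Lambda^2/p^2-100\ge1$.

Furthermore,
$$\|\Delta x_k\|\le2\Lambda+10,\qquad\sqrt2\Lambda\le\|x_k\|\le\sqrt2\Lambda+5,\qquad[\Delta x_k,x_k]\ge\tfrac32\Lambda^2-50.$$
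Take $r=\delta/(7\Lambda)$, $\sigma=0.7\Lambda$ and $R=2\Lambda$. Then $[u_k,c_k-c_j]\ge\delta/(3\Lambda)-2r>0$ for $k<j$. The other conditions in (3) and (4) follow from the last display and $\Lambda\ge300$. Finally $R/r=14\Lambda^2/\delta$. ∎

**LEMMA 6.2.** *Let $m\ge2$, $K=4m+1$, and let $Q\ge2$ be even. The hypotheses of Lemma 6.1 can be met with*
$$\ell=m+1,\qquad p=111K,\qquad\delta=(14400\,mKQ^2)^{-1},\qquad N\ge Q^{m+2}.$$

PROOF. Each coordinate of the counter will be stored with a slowly shrinking amplitude. The coordinates take turns to regain their amplitude, with a change of sign, by passing through one shared spare coordinate.

Define $v_k=(v_k',v_k'')\in\mathbb R^2$ by
$$v_0=(0,1),\qquad v_1=(2,\tfrac12),\qquad v_k=(2-k/K,0)\ \ (2\le k<K),\qquad v_{k+K}=-v_k.$$
For all $k$,
$$[v_k,\Delta v_k]\ge1/K,\qquad[v_k,\Delta v_{k+1}]\ge1/K. \tag{10}$$
Indeed, for $k=0$ both products are $1/2$, and for $k=1$ they are $1/4+4/K$ and $2/K$. For $2\le k<K$ we have $v_k'\ge1$ and $v_k''=0$, while $\Delta v_j'\ge1/K$ for $2\le j\le K$.

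Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Let $X_k$ be the matrix whose $i$th column, for $1\le i\le m$, is
$$v'_{k-4i}\,e_i+v''_{k-4i}\,e_0.$$
Column $i$ involves $e_0$ only when $k\equiv4i$ or $4i+1\pmod K$. For different columns these times are at least $3$ apart. Thus $X_k^TX_j$ is diagonal for $|k-j|\le2$. It follows that $\|X_k\|\le3$ and, by (10), that
$$A_k=X_k^T\Delta X_k,\qquad A_k'=X_k^T\Delta X_{k+1}$$
are diagonal, with diagonal entries between $1/K$ and $9$. All these matrices have period $2K$, which divides $P=222K$.

Since $Q$ is even and $m\ge2$, the grid graph on $\{1,\dots,Q\}^m$ has a Hamiltonian cycle. Let $s_k\in\mathbb R^m$ travel round it at constant speed, starting at a vertex and taking $P$ steps for each edge. Its period is $T=PQ^m$, and $\|\Delta s_k\|=1/P$.

If $j\equiv k\pmod P$ but $j\not\equiv k\pmod T$, then
$$\|s_k-s_j\|\ge1/2. \tag{11}$$
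To see this, note that the two points occupy the same relative position on different edges. Disjoint grid edges are at distance at least $1$. Consecutive edges meet at an angle of at least $\pi/2$, and the distances of the two points from the common vertex add up to $1$.

Put $N=Q^2T$, and let $\bar k=\min\{\max\{k,0\},N\}$. Define
$$\xi_k=X_ks_k,\qquad\alpha_k=-\tfrac12[A_ks_k,s_k]-\bar k/T,\qquad\beta_k=-\tfrac12[A_k's_k,s_k]-\bar k/T.$$
Let $0\le k<j\le N$ with $j\equiv k\pmod P$, and write $s=s_k-s_j$. Then $\xi_k-\xi_j=X_ks$. The vectors $\Delta\xi_k$ and $\Delta\xi_{k+1}$ differ by at most $9/P$ from $(\Delta X_k)s_k$ and $(\Delta X_{k+1})s_k$ respectively. For symmetric $A$,
$$[As_k,s]-\tfrac12[As_k,s_k]+\tfrac12[As_j,s_j]=\tfrac12[As,s].$$
Hence both left sides in (6) are at least
$$\frac{\|s\|^2}{2K}-\frac{27\|s\|}{P}+\frac{j-k}{T}.$$
If $T$ divides $j-k$, then $s=0$ and this is at least $1$. Otherwise (11) and $P\ge216K$ show that it is at least $\|s\|^2/(4K)\ge1/(16K)$.

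Finally $\|\xi_k\|\le3Q\sqrt m$ and $|\alpha_k|,|\beta_k|\le9mQ^2$. Multiply $\xi_k$ by $\mu=1/(30Q\sqrt m)$, and multiply $\alpha_k$ and $\beta_k$ by $\mu^2$. The required size bounds then hold, and (6) holds with $\delta=\mu^2/(16K)$. ∎

PROOF OF THEOREM 6.2. Take $m=n-14$. For every even $Q\ge2$, the two lemmas give a forced smooth example in $\mathbb R^n$ of length at least $Q^{n-12}$. Its function is $C_1n^4Q^2$-round, where $C_1$ is absolute. Put $C=4C_1$, and let $Q$ be the largest even integer with $C_1n^4Q^2\le\kappa$. Then $Q\ge2$ and $Q^2\ge\kappa/(Cn^4)$, which gives the bound. ∎

The stationary points in these examples serve only to keep the local solver idle. Removing them gives a result about the classical gradient method.

**COROLLARY 6.1.** *Consider steepest descent with exact line search on $C^\infty$, $\kappa$-round pseudoconvex functions on $\mathbb R^n$. The largest possible number of successive nonminimizing iterates with $R_f(x_k)>R_f(x_1)/2$ obeys the upper bounds of Theorem 3.1 and the lower bounds of Theorems 6.1 and 6.2, in the same ranges of $n$ and $\kappa$. In the lower bounds $f$ can be taken 1-Lipschitz and strictly quasiconvex, with (1) holding for the iterates.*

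PROOF. The proof of Theorem 3.1 does not use stationarity. For the lower bounds, apply Theorem 4.1 to the same paths with $J=\emptyset$. Then $\nabla f(y)$ is a positive multiple of $u(y)$ for every $y\ne0$. So $f(x)<f(y)$ implies $[\nabla f(y),x-y]<0$, that is, $f$ is pseudoconvex. By Remark 4.1, the vertices of the path are the steepest descent iterates. ∎

For forced runs, two gaps remain. The exponent of $\kappa$ is located only between $n/2-6$ and $n/2$ for $n\ge16$, and the threshold for exponential growth only between $2$ and $1+\sqrt3$.
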